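# Learning Kernels for Two-Sample Tests at the Optimal 1/n Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the kernel of a two-sample test can be learned from $n$ training pairs, as measured by the usual test power criterion. For a Lipschitz class with $D$ parameters, Liu et al. (2020) proved that the empirical criterion converges uniformly at rate $n^{-1/3}$, up to logarithms. This was recently sharpened to $n^{-1/2}$, and the same rates bound the suboptimality of the learned kernel. Under the same assumptions, we reduce this suboptimality to order $D\log(n)/n$. We first prove a localized uniform convergence theorem for the original estimator. It shows that the original learner attains the fast rate whenever the class contains a kernel close enough to the best of all kernels. We then give a learner that attains the fast rate for every class, with no curvature or uniqueness condition. A lower bound matches its guarantee up to a universal constant, including the logarithm. We also prove that rules returning a member of the class, or any nonnegative combination of members, cannot beat $n^{-1/2}$ in general.

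## 1 Introduction

A two-sample test decides from data whether two distributions differ. Tests based on the maximum mean discrepancy (MMD; Gretton et al., 2012a) apply on almost any domain, but their power depends heavily on the kernel. It is therefore common to learn the kernel on part of the data, by maximizing an estimate of the ratio $J$ between the squared MMD and its asymptotic standard deviation (Sutherland et al., 2017).

Liu et al. (2020) applied this approach to deep kernels and proved that it is consistent. Their main theorem bounds the uniform error of the estimated criterion by roughly $\sqrt D\,n^{-1/3}$. Leman et al. (2026) improved the rate to $\sqrt{D\log(n)/n}$, the best that we are aware of. One cannot expect to estimate $J$ faster than $n^{-1/2}$. The purpose of these bounds, however, is to certify the learned kernel, and a good kernel can be found much faster than its criterion can be estimated.

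We show this in two ways. First, the estimation error consists of a shift common to all kernels, which does not affect the maximizer, and a remainder that is small for good kernels. The remainder is governed by the *gap*: the relative amount by which a kernel falls short of the best of all kernels. Second, a modified learner removes the dependence on the gap altogether. It applies one boosting step to each kernel's empirical witness function, and then combines two of the resulting functions.

The table gives bounds on $J^*-J(\hat k)$, where $J^*$ is the best value in the class and $\gamma^*\in[0,1]$ is the corresponding gap. Logarithms are omitted and the other parameters are fixed.

| Learner | Upper bound | Lower bound |
|---|---|---|
| Maximize $\hat J$ (Liu et al., 2020) | $\sqrt D\,n^{-1/3}$ | |
| Maximize $\hat J$ (Leman et al., 2026) | $\sqrt{D/n}$ | |
| Maximize $\hat J$ (Theorem 3) | $\sqrt{\gamma^*D/n}+D/n$ | matching, for rules within the class |
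| Algorithm 1 (Theorem 5) | $D/n$ | matching, for all rules |

## 2 MMD Two-Sample Tests

**Two-sample testing.** We observe independent samples $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$ on a space $\mathcal X$. These are used to learn a kernel. A permutation test of $\mathbb P=\mathbb Q$ is then run on held-out data, so its level does not depend on how the kernel was learned. All kernels are bounded, measurable and positive semidefinite, with separable reproducing kernel Hilbert spaces. All data-dependent choices are measurable.

**The power criterion.** For a kernel $k$, let
$$H_{ij}=k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(Y_i,X_j).$$
The squared MMD is $\eta=\mathbb EH_{12}$, and its $U$-statistic estimator has asymptotic variance $\sigma^2=4(\mathbb E[H_{12}H_{13}]-\eta^2)$. The criterion is $J(k)=\eta/\sigma$, with $0/0=0$ and $a/0=\infty$ for $a>0$. The estimator of Liu et al. (2020) is $\hat J_\lambda=\hat\eta/\sqrt{\hat\sigma^2+\lambda}$, where
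$$\hat\eta=\frac1{n(n-1)}\sum_{i\ne j}H_{ij},\qquad \hat\sigma^2=\frac4{n^3}\sum_i\Big(\sum_jH_{ij}\Big)^2-\frac4{n^4}\Big(\sum_{i,j}H_{ij}\Big)^2 .$$

**Selecting a kernel.** We use their assumptions on the class $\{k_\omega:\omega\in\Omega\}$. Since $J$ is scale invariant, we normalize the uniform bound to one.

- **(A)** $k_\omega(x,x)\le1$ for all $\omega$ and $x$.
- **(B)** $\Omega$ is a subset of the ball of radius $R_\Omega$ in a $D$-dimensional normed space.
- **(C)** $\|k_\omega-k_{\omega'}\|_\infty\le L_k\|\omega-\omega'\|$.

Their Propositions 7–9 verify these for Gaussian bandwidths, multiple kernel learning and deep kernels. For $s>0$ we write
$$\bar\Omega_s=\{\omega\in\Omega:\sigma(k_\omega)\ge s\},\qquad J^*=\sup_{\omega\in\bar\Omega_s}J(k_\omega)\le 4/s,$$
and take $\bar\Omega_s$ to be nonempty whenever it appears. Let $J_\circ$ be the supremum of $J$ over *all* kernels. The gaps of a kernel and of the class are
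$$\gamma(k)=1-J(k)/J_\circ,\qquad \gamma^*=1-J^*/J_\circ .$$
Both are set to $1$ if $J_\circ=\infty$. Throughout, $n\ge\max(D,2)$, and $C,c>0$ are universal constants that may change between occurrences.

**Relationship to other approaches.** Gretton et al. (2012b) obtained a cube-root rate for linear combinations of kernels and a linear-time statistic. Theorem 6 of Liu et al. (2020) takes $\lambda=n^{-1/3}$ and gives, with probability $1-\delta$,
$$\sup_{\bar\Omega_s}|\hat J_\lambda-J|=O\Big(\frac1{s^2n^{1/3}}\Big[\frac1s+\sqrt{D\log(R_\Omega n)+\log\tfrac1\delta}+L_k\Big]\Big).$$
Leman et al. (2026, Theorem B.13 and the subsequent discussion) prove a root-$n$ bound in a causal setting, and observe that it carries over to this one with a smaller $\lambda$.

Kübler et al. (2022a,b) learn a witness function in place of a kernel, and relate its quality to a squared loss. We rely on their identities, which we recall in Section 4. Aggregated and spectrally regularized tests (Schrab et al., 2023; Hagrass et al., 2024) are analyzed through separation rates, which is a different question from matching $J^*$ with leading constant one.

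Localization and aggregation are standard routes to fast rates in regression (Bartlett et al., 2005; Tsybakov, 2003; Audibert, 2007). Rates that depend on the degree of misspecification are also known there (Rakhlin et al., 2017). The next section shows why kernel learning needs a further step.

## 3 Limits of Selecting and Mixing Kernels

In regression, selecting one function from a nonconvex class can force the rate $n^{-1/2}$, whereas a suitable mixture attains $n^{-1}$ (Lee et al., 1998; Audibert, 2007). Mixing kernels does not have this effect. Below, a *rule* is any map from the training sample to a kernel. It may be randomized, and may depend on the class and on $s$.

**Proposition 1.** *Let $R_\Omega L_k\ge1$, $s\le2^{-8}$ and $D/(ns^2)\le\gamma\le1$. There is a finite class satisfying (A)–(C) with the following property. For every rule whose output $\hat k$ is a nonnegative combination of the $k_\omega$, there are $\mathbb P,\mathbb Q$ with $\gamma^*\le\gamma$ and $J^*\ge c/s$ such that, with probability at least $1/2$,*
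$$1-\frac{J(\hat k)}{J^*}\ge c\sqrt{\frac{\gamma D}{ns^2}} .$$

The obstacle is that $J(k)$ measures the quality of the *population* witness function of $k$. Unlike the candidates in regression, this function is unknown, and errors of order $n^{-1/2}$ in it affect $J$ at first order.

## 4 Relationship to Least-Squares Classification

Let $\mathbb M=(\mathbb P+\mathbb Q)/2$, and write $\|\cdot\|_{\mathbb M}$ for the $L^2(\mathbb M)$ norm. For a bounded function $u$, define
$$\Delta(u)=\mathbb Eu(X)-\mathbb Eu(Y),\qquad v(u)=\operatorname{Var}u(X)+\operatorname{Var}u(Y),$$
$$S(u)=\frac{|\Delta(u)|}{2\sqrt{v(u)}},\qquad \mathcal L(u)=\tfrac12\mathbb E(1-u(X))^2+\tfrac12\mathbb E(1+u(Y))^2 .$$
The witness of $k$ is $f_k=\mathbb Ek(\cdot,X)-\mathbb Ek(\cdot,Y)$. Let $u\otimes u$ denote the kernel $u(x)u(y)$, and let $g_\circ=d(\mathbb P-\mathbb Q)/d(\mathbb P+\mathbb Q)\in[-1,1]$.

**Proposition 2** (Kübler et al., 2022a,b). *The following identities hold.*

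1. *$\eta=\Delta(f_k)$ and $\sigma^2=4v(f_k)$. Hence $J(k)=S(f_k)$ and $J(u\otimes u)=S(u)$.*
2. *$\min_{a,b\in\mathbb R}\mathcal L(au+b)=1/(1+2S(u)^2)$.*
3. *$\mathcal L(u)=1-\|g_\circ\|_{\mathbb M}^2+\|u-g_\circ\|_{\mathbb M}^2$. Hence $J_\circ=\sup_uS(u)=S(g_\circ)$.*

*Proof.* For the first part, $\mathbb E[H_{12}\mid X_1,Y_1]=f_k(X_1)-f_k(Y_1)$, and the witness of $u\otimes u$ is $\Delta(u)u$. The other parts follow from $\mathcal L(u)=1-\Delta(u)+\|u\|_{\mathbb M}^2$, using $\operatorname{Var}_{\mathbb M}u=v(u)/2+\Delta(u)^2/4$ and $\Delta(u)=2\langle u,g_\circ\rangle_{\mathbb M}$. ∎

To compete with $k$, then, we need not estimate $f_k$ accurately. Any function whose loss is nearly as small as that of the best affine transform of $f_k$ will do.

## 5 Learning Boosted Witness Kernels

**Choice of candidates.** Pool the first $\lfloor n/2\rfloor$ pairs into points $z_1,\dots,z_m$, with label $\ell_j=1$ for points from $\mathbb P$ and $\ell_j=-1$ for points from $\mathbb Q$. Let $\hat\mu=\frac1m\sum_jk_\omega(\cdot,z_j)$, and define the centered kernel $\tilde k_\omega(x,y)=\langle k_\omega(\cdot,x)-\hat\mu,\,k_\omega(\cdot,y)-\hat\mu\rangle$. Set
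$$u_\omega(x)=\frac1m\sum_j\ell_j\tilde k_\omega(x,z_j),\qquad g_{\omega,t}(x)=\operatorname{clip}\Big[t\,u_\omega(x)+\frac1m\sum_j\big(\ell_j-t\,u_\omega(z_j)\big)\tilde k_\omega(x,z_j)\Big],\tag{1}$$
where $\operatorname{clip}$ truncates to $[-1,1]$.

The first term of $g_{\omega,t}$ is a rescaled empirical witness. The second fits its residuals once, as in twicing (Tukey, 1977) or $L_2$ boosting (Bühlmann and Yu, 2003). We use this step to offset the error in the witness. If the gradient of the loss has norm $G$, an error $\varepsilon$ in the witness costs about $G\varepsilon$, while a gradient step gains about $G^2$. The net cost is $O(\varepsilon^2)$ whatever the value of $G$; Lemma 10 makes this precise.

**Learning the kernel.** We combine the candidates with the star algorithm of Audibert (2007).

> **Algorithm 1.** Let $\hat{\mathcal L}$ be the empirical version of $\mathcal L$ on the remaining $\lceil n/2\rceil$ pairs.
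>
> 1. Form $\mathcal G=\{g_{\omega,t}:\omega\in\Omega,\ 0\le t\le\sqrt{n/D}\}$.
> 2. Find $g_1\in\mathcal G$ minimizing $\hat{\mathcal L}$ to within $D/n$.
> 3. Find $\hat g$ minimizing $\hat{\mathcal L}$ to within $D/n$ over $\{(1-\theta)g_1+\theta g:g\in\mathcal G,\ \theta\in[0,1]\}$.
> 4. Output $\hat k(x,y)=\hat g(x)\hat g(y)$.

**Time complexity.** Evaluating either objective takes $O(n^2)$ kernel operations, as does evaluating $\hat J_\lambda$. No matrix is inverted. For deep kernels the objectives are nonconvex, and like Liu et al. we assume that the optimization succeeds.

## 6 Theoretical Analysis

For $\delta\in(0,1)$, put
$$B=\max(1,R_\Omega L_k),\qquad h=D\log\frac{eBn}{D},\qquad \varepsilon^2=\frac{h+\log(1/\delta)}n,\qquad r=\frac{\varepsilon^2}{s^2}.$$
We begin with the original estimator. All remaining proofs are in Appendix A.

**Theorem 3** (Localized uniform convergence). *Assume (A)–(C), and let $r\le c$ and $\lambda\ge0$. There is a random variable $\Xi$, not depending on $\omega$, such that with probability at least $1-\delta$ we have $|\Xi|\le CJ^*\sqrt r$ and*
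$$\big|\hat J_\lambda(k_\omega)-J(k_\omega)-\Xi\big|\le CJ^*\Big(\sqrt{\gamma(k_\omega)\,r}+r+\frac{\lambda}{s^2}\Big)\quad\text{for all }\omega\in\bar\Omega_s.\tag{2}$$
*On the same event, if $\lambda\le\varepsilon^2$, every maximizer $\hat\omega$ of $\hat J_\lambda$ over $\bar\Omega_s$ satisfies*
$$1-\frac{J(k_{\hat\omega})}{J^*}\le C\big(\sqrt{\gamma^*r}+r\big).\tag{3}$$

Using only $\gamma\le1$ and $J^*\le4/s$ gives $\sup_{\bar\Omega_s}|\hat J_\lambda-J|\le C(\varepsilon/s^2+\lambda/s^3)$. This recovers the cube-root rate when $\lambda=n^{-1/3}$, and the root-$n$ rate when $\lambda\le\varepsilon^2$.

The bound (3) improves on the root-$n$ rate whenever the gap is small, and it is of order $r$ once $\gamma^*\le r$. It needs neither a unique maximizer nor a nonsingular Hessian, both of which typically fail for neural networks. Gaussian kernels on expressive features do have a small gap.

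**Proposition 4.** *Suppose $\mathbb P$ and $\mathbb Q$ are distinct and not mutually singular. Let $k_\phi(x,y)=\exp(-\|\phi(x)-\phi(y)\|^2/2)$. There is a bounded feature map $\phi_\circ$ with $J(k_{\phi_\circ})=J_\circ$. Moreover, there are $s_0,C_0>0$, depending only on $\mathbb P$ and $\mathbb Q$, such that for every class $k_\omega=k_{\phi_\omega}$ and every $s\le s_0$,*
$$\gamma^*\le C_0\inf_{\omega\in\Omega}\|\phi_\omega-\phi_\circ\|_{\mathbb M}^2 .$$

For such deep kernels, (3) gives $\gamma(k_{\hat\omega})\le2C_0\inf_\omega\|\phi_\omega-\phi_\circ\|^2_{\mathbb M}+Cr$. Our second main result places no condition on the gap.

**Theorem 5** (Fast rate for every class). *Assume (A)–(C). With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$J(\hat k)\ge J(k_\omega)\Big(1-C\,\frac{h+\log(1/\delta)}{n\,\sigma^2(k_\omega)}\Big)\quad\text{for all }\omega\in\Omega\text{ with }\sigma(k_\omega)>0.\tag{4}$$
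*In particular, simultaneously for all $s>0$,*
$$J^*-J(\hat k)\le C\,\frac{D\log(eBn/D)+\log(1/\delta)}{n\,s^3}.\tag{5}$$

The algorithm searches all of $\Omega$. It needs neither $s$ nor the unknown set $\bar\Omega_s$. No rule has a better worst-case guarantee, even among those allowed to output an arbitrary kernel.

**Theorem 6** (Optimality). *Let $R_\Omega L_k\ge1$, $s\le1/2$, $ns^3\ge D$ and $ns^2\ge h$. There is a class satisfying (A)–(C) with the following property. For every rule $\hat k$, there are $\mathbb P,\mathbb Q$ with $\gamma^*=0$ such that, with probability at least $1/2$,*
$$J^*-J(\hat k)\ge c\,\frac{D\log(eBn/D)}{n\,s^3}.$$

In this range, at any fixed $\delta<1/2$, the bound (5) therefore has the optimal dependence on all of $n$, $D$, $s$ and $R_\Omega L_k$. Proposition 1 and Theorem 6 also show that both terms in (3) are needed, the first up to a logarithm.

The faster rate reduces the amount of data that should be spent on training. With $N$ pairs in total, the power bound of Liu et al. (2020, Corollary 13) depends on the learned kernel through $\sqrt{N-n}\,J(\hat k)$. An oracle that knows the best kernel would have $\sqrt N J^*$.

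**Corollary 7.** *Fix $D,B,s,\delta$, and run Algorithm 1 on $n=\lceil\sqrt{N\log N}\rceil$ pairs. With probability at least $1-\delta$,*
$$\sqrt{N-n}\,J(\hat k)\ge\sqrt N J^*-O\big(\sqrt{\log N}\big).$$

Up to logarithms, the same calculation with the cube-root rate uses $N^{3/4}$ training pairs and loses $N^{1/4}$. With the root-$n$ rate it uses $N^{2/3}$ pairs and loses $N^{1/6}$.

## 7 Conclusions

Under the assumptions of Liu et al. (2020), the minimax cost of learning a kernel is of order $D\log(eBn/D)/(ns^3)$. Maximizing the empirical criterion attains this rate when the class is rich enough. In general one must leave the class and its convex cone, and boosting the witness before aggregating is sufficient.

Like the theorem they improve, these results concern the criterion $J$, which is an asymptotic proxy for power, and they assume successful optimization. The output of Algorithm 1 has rank one and need not be characteristic. The lower bounds are for worst-case classes, so particular architectures may be easier. We have not evaluated the algorithm empirically.

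## A Theoretical analysis

Appendix A.2 derives the upper bounds from four lemmas, which are proved in Appendix A.3. Appendix A.4 treats Gaussian deep kernels, and Appendix A.5 proves the lower bounds.

### A.1 Preliminaries

Write $\hat{\mathbb E}$ for an average over the sampled pairs. We use three standard facts.

- **Hoeffding's inequality in Hilbert space** (Pinelis, 1994). If $\xi$ is centered, takes values in a separable Hilbert space, and $\|\xi\|\le a$, then $\|\hat{\mathbb E}\xi\|\le a\sqrt{2x/n}$ with probability at least $1-2e^{-x}$. For operators we apply this in the Hilbert–Schmidt norm.
- **Bernstein's inequality.** If $\xi$ is real and centered, then $|\hat{\mathbb E}\xi|\le\|\xi\|_2\sqrt{2x/n}+\|\xi\|_\infty x/n$ with probability at least $1-2e^{-x}$.
- **Covering.** Every subset of $\Omega$ contains an $a$-net of itself with at most $(1+2R_\Omega/a)^D$ points.

Clearing denominators and using $1-S/J\le1-S^2/J^2$ for $S\le J$ shows that, for $0<J<\infty$ and $S,E\ge0$,
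$$\frac1{1+2S^2}\le\frac1{1+2J^2}+E\quad\Longrightarrow\quad1-\frac SJ\le\frac{(1+2J^2)^2}{2J^2}\,E.\tag{6}$$

Now fix $\omega\in\bar\Omega_s$. We write $J_\omega=J(k_\omega)$ and $\gamma_\omega=\gamma(k_\omega)$, and drop the subscript when it is clear. Let $Z=k(\cdot,X)-k(\cdot,Y)$, so that $\|Z\|\le2$ and $H_{ij}=\langle Z_i,Z_j\rangle$. Its mean is the witness $f$, and $\eta=\|f\|^2\le4$. Its covariance operator $V$ satisfies $\langle u,Vu\rangle=v(u)\le2\|u\|^2$. With $\tau=\sqrt{v(f)}=\sigma/2$, we get
$$\eta\ge\sigma^2/8,\qquad J\ge s/8,\qquad\|Vf\|\le\sqrt2\,\tau.\tag{7}$$

Define
$$A_\omega=\frac{f(X)-f(Y)-\eta}{\tau},\qquad \xi_\omega=\frac{A_\omega}2-\frac{J_\omega}2(A_\omega^2-1),\qquad d_\omega=\frac f\eta-\frac{Vf}{\tau^2}.$$
The variable $A_\omega$ has mean zero and variance one, and $|A_\omega|\le16/s$. So $\xi_\omega$ is centered, and by (7),
$$\|A_\omega^2-1\|_2\le\frac Cs,\quad\|A_\omega^2-1\|_\infty\le\frac C{s^2},\quad\|\xi_\omega\|_2\le\frac{CJ^*}s,\quad\|\xi_\omega\|_\infty\le\frac{CJ^*}{s^2}.\tag{8}$$
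Finally, let $\hat f=\hat{\mathbb E}Z$, $\bar z=\hat f-f$ and $\tilde V=\hat{\mathbb E}[(Z-f)\otimes(Z-f)]$.

### A.2 Main results

**Proof of Theorem 3.** Choose a net $\mathcal N\subseteq\bar\Omega_s$ whose kernels approximate every kernel indexed by $\bar\Omega_s$ to within $D/n\le\varepsilon^2$ in supremum norm. We may take $|\mathcal N|\le(3Bn/D)^D\le e^{2h}$. Let $\omega_0$ maximize $J$ on $\mathcal N$, and set $\Xi=\hat{\mathbb E}\xi_{\omega_0}$.

Apply the two concentration inequalities with $x=2h+\log(10/\delta)\le Cn\varepsilon^2$, using (8) and Lemma 8(b). By a union bound, with probability at least $1-\delta$ every $\omega\in\mathcal N$ satisfies
$$\|\bar z\|\le C\varepsilon,\qquad\|\tilde V-V\|\le C\varepsilon,\qquad|\hat{\mathbb E}A_\omega^2-1|\le C\sqrt r,\tag{9}$$
as well as
$$|\hat{\mathbb E}\xi_\omega|\le CJ^*\sqrt r,\qquad|\hat{\mathbb E}\xi_\omega-\Xi|\le CJ^*\big(\sqrt{\gamma_\omega r}+r\big).$$
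In particular $|\Xi|\le CJ^*\sqrt r$. Lemma 8(a) gives $|\langle\bar z,d_\omega\rangle|\le C\sqrt{\gamma_\omega r}$. Substituting into Lemma 9 proves (2) on $\mathcal N$ for $\lambda=0$.

Next, move from a net point to a parameter that it approximates. Each $H_{ij}$ is bounded by $4$ and changes by at most $4\varepsilon^2$. Hence each of $\eta,\hat\eta,\sigma^2,\hat\sigma^2$ changes by at most $C\varepsilon^2$. At the net point all four are at least $s^2/16$, by (7) and Lemma 9. Therefore $J$ and $\hat J_0$ change by factors $1+O(r)$, and $\gamma$ changes by $O(r)$. This extends (2) to $\bar\Omega_s$ for $\lambda=0$.

The same argument shows that $\hat\sigma^2\ge cs^2$ and $0<\hat J_0\le CJ^*$ throughout $\bar\Omega_s$. Thus $|\hat J_\lambda-\hat J_0|\le\hat J_0\lambda/(2\hat\sigma^2)\le CJ^*\lambda/s^2$, which gives (2) for all $\lambda$.

For (3), let $y=1-J_{\hat\omega}/J^*$, so that $\gamma_{\hat\omega}\le\gamma^*+y$. Apply (2) at $\hat\omega$ and along a sequence with $J_\omega\to J^*$. The shift $\Xi$ cancels, and we obtain
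$$y\le C\big(\sqrt{\gamma^*r}+\sqrt{yr}+r\big).$$
Since $C\sqrt{yr}\le y/2+C^2r/2$, the claim follows. ∎

**Proof of Theorem 5.** Fix $\omega$ with $\sigma=\sigma(k_\omega)>0$, and write $J=J(k_\omega)$. If $\sigma^2<8\varepsilon^2$, then (4) is trivial for $C\ge8$. Otherwise, let
$$t=\frac{8J}{\sigma(1+2J^2)}.\tag{10}$$
Then $t\le2\sqrt2/\sigma\le1/\varepsilon\le\sqrt{n/D}$, so $g_{\omega,t}\in\mathcal G$. By Lemma 10, $t\ge1$, and with probability at least $1-\delta/2$,
$$\mathcal L(g_{\omega,t})\le\frac1{1+2J^2}+Ct^2\varepsilon^2 .$$

Condition on the first half of the data, which fixes $\mathcal G$. We have $|\tilde k_{\omega_1}|\le4$ and $\|\tilde k_{\omega_1}-\tilde k_{\omega_2}\|_\infty\le4L_k\|\omega_1-\omega_2\|$. So (1) gives
$$\|g_{\omega_1,t_1}-g_{\omega_2,t_2}\|_\infty\le C\big(\sqrt{n/D}\,L_k\|\omega_1-\omega_2\|+|t_1-t_2|\big).$$
Thus $\mathcal G$ has a $(D/n)$-net of size at most $\big(CB(n/D)^{3/2}\big)^{D+1}\le e^{Ch}$. Lemma 11, with $\zeta=D/n$, yields $\mathcal L(\hat g)\le\mathcal L(g_{\omega,t})+C\varepsilon^2$ with probability at least $1-\delta/2$.

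On the intersection of the two events, Proposition 2 gives
$$\frac1{1+2J(\hat k)^2}\le\mathcal L(\hat g)\le\frac1{1+2J^2}+Ct^2\varepsilon^2 .$$
By (10), $t^2(1+2J^2)^2/(2J^2)=32/\sigma^2$. Hence (6) proves the inequality in (4) for this $\omega$, with probability at least $1-\delta$.

The right side of (4) is deterministic, and the left side does not involve $\omega$. Take a sequence of parameters along which the right side increases to its supremum. The corresponding events decrease, so their intersection also has probability at least $1-\delta$. This proves (4) for all $\omega$ at once. The bound (5) follows from $J(k_\omega)\le4/\sigma(k_\omega)$. ∎

**Proof of Corollary 7.** Use (5) and $\sqrt{N-n}\ge\sqrt N-n/\sqrt N$. The loss is at most a constant times $n/\sqrt N+\sqrt N\log(n)/n$, and both terms are $O(\sqrt{\log N})$. ∎

### A.3 Localization and aggregation results

The first lemma says that a kernel with a small gap has a nearly stationary witness, and that any two such kernels have nearly the same sampling fluctuations.

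**Lemma 8.** *Let $\omega,\omega_0\in\bar\Omega_s$ with $J_\omega\le J_{\omega_0}$. Then*

*(a) $\|d_\omega\|\le8\sqrt{\gamma_\omega}/s$;*

*(b) $\|\xi_\omega-\xi_{\omega_0}\|_2\le CJ^*\sqrt{\gamma_\omega}/s$.*

*Proof.* (a) By (7), $\|d\|\le\eta^{-1/2}+\sqrt2/\tau\le4\sqrt2/\sigma$. This suffices if $\gamma\ge1/2$, so assume $\gamma<1/2$, in which case $J_\circ\le2J$.

For $u$ in the Hilbert space, put $u'=u-\langle u,Vf\rangle f/\tau^2$. Then $\langle u',Vf\rangle=0$, $v(u')\le v(u)\le2\|u\|^2$, and $\langle u,d\rangle=\Delta(u')/\eta$. Since $S\le J_\circ$, for all real $a,b$ we have
$$\big(a\eta+b\Delta(u')\big)^2\le4J_\circ^2\big(a^2\tau^2+b^2v(u')\big).$$
The difference of the two sides is a nonnegative quadratic form in $(a,b)$. Nonnegativity of its determinant gives
$$\Delta(u')^2\le4(J_\circ^2-J^2)\,v(u')\le64\gamma J^2\|u\|^2,$$
where we used $J_\circ^2-J^2\le2\gamma J_\circ^2\le8\gamma J^2$. Hence $\|d\|\le8\sqrt\gamma J/\eta=8\sqrt\gamma/\sigma$.

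(b) Use the subscript $0$ for $\omega_0$, and note that $\gamma_0\le\gamma$. We claim that $\|A-A_0\|_2^2\le8\gamma$. This is trivial if $J_\circ=\infty$. Otherwise, the function $u=f/\tau+f_0/\tau_0$ has
$$\Delta(u)=2(J+J_0),\qquad v(u)=\|A+A_0\|_2^2=4-\|A-A_0\|_2^2 .$$
So $S(u)\le J_\circ$ implies $\|A-A_0\|_2^2\le4-(2-\gamma-\gamma_0)^2\le8\gamma$, as claimed.

We also have $0\le J_0-J\le\gamma J_0$, and
$$2(\xi-\xi_0)=(A-A_0)-J(A-A_0)(A+A_0)+(J_0-J)(A_0^2-1).$$
The three terms have $L^2$ norms at most $C\sqrt\gamma$, $CJ^*\sqrt\gamma/s$ and $CJ^*\gamma/s$. We conclude using $J^*/s\ge1/8$ and $\gamma\le1$. ∎

**Lemma 9.** *Suppose $r\le c$ and (9) holds at $\omega\in\bar\Omega_s$. Then $\hat\eta/\eta$ and $\hat\sigma^2/\sigma^2$ lie in $[1/2,2]$, and*
$$\big|\hat J_0(k_\omega)-J_\omega-\hat{\mathbb E}\xi_\omega-J_\omega\langle\bar z,d_\omega\rangle\big|\le CJ_\omega r .$$

*Proof.* We have $\hat\eta-\|\hat f\|^2=(\|\hat f\|^2-\hat{\mathbb E}\|Z\|^2)/(n-1)=O(\varepsilon^2)$. Since $\eta\ge s^2/8$,
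$$\hat\eta/\eta=1+a,\qquad a=2\langle\bar z,f\rangle/\eta+O(r).$$
The empirical covariance operator of $Z$ is $\tilde V-\bar z\otimes\bar z$. Therefore
$$\hat\sigma^2/4=\langle\hat f,\tilde V\hat f\rangle-\langle\bar z,\hat f\rangle^2=\tau^2\,\hat{\mathbb E}A^2+2\langle\bar z,Vf\rangle+O(\varepsilon^2).$$
The remainder consists of $2\langle\bar z,(\tilde V-V)f\rangle$, $\langle\bar z,\tilde V\bar z\rangle$ and $-\langle\bar z,\hat f\rangle^2$, each controlled by (9). Thus
$$\hat\sigma^2/\sigma^2=1+b,\qquad b=(\hat{\mathbb E}A^2-1)+2\langle\bar z,Vf\rangle/\tau^2+O(r).$$
By (7) and (9), both $a$ and $b$ are $O(\sqrt r)$. For small enough $c$ this proves the first claim, and Taylor's theorem gives
$$\hat J_0=J(1+a)(1+b)^{-1/2}=J\big(1+a-b/2+O(r)\big).$$
The term $Ja$ contains two copies of $J\langle\bar z,f\rangle/\eta=\frac12\hat{\mathbb E}A$. One combines with $-\frac J2(\hat{\mathbb E}A^2-1)$ to give $\hat{\mathbb E}\xi$. The other combines with $-J\langle\bar z,Vf\rangle/\tau^2$ to give $J\langle\bar z,d\rangle$. ∎

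The next lemma shows that the boosted empirical witness competes with the population witness up to a second-order error.

**Lemma 10.** *Fix $\omega$ with $\sigma(k_\omega)>0$, and define $t$ by (10). Then $t\ge1$, and with probability at least $1-\delta/2$,*
$$\mathcal L(g_{\omega,t})\le\frac1{1+2J(k_\omega)^2}+Ct^2\varepsilon^2 .$$

*Proof.* Let $\psi(x)=k_\omega(\cdot,x)$. Let $\mu$ and $\Sigma$ be its mean and covariance under $\mathbb M$, and let $b=f/2$. Then $\|b\|\le1$ and $0\preceq\Sigma\preceq I$. For every vector $w$ and real $a$,
$$\mathcal L\big(\langle w,\psi-\mu\rangle+a\big)=F(w)+a^2,\qquad F(w):=1-2\langle w,b\rangle+\langle w,\Sigma w\rangle.\tag{11}$$
We have $4\|b\|^2=\eta$ and $4\langle b,\Sigma b\rangle=\operatorname{Var}_{\mathbb M}f=\sigma^2/8+\eta^2/4$. It follows that $t=\|b\|^2/\langle b,\Sigma b\rangle\ge1$ and $F(tb)=1/(1+2J^2)$.

Let $\hat b,\hat\mu,\hat\Sigma$ be the empirical versions on the first half of the data. The estimates $\hat b$, $\hat\mu$ and $\hat\Sigma+\hat\mu\otimes\hat\mu$ are each unbiased averages of $\lfloor n/2\rfloor$ independent terms of norm at most one. By Hoeffding's inequality, with probability at least $1-\delta/2$,
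$$\|\hat b-b\|+\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|\le C\varepsilon .$$

Put $w_0=t\hat b$, $G=\Sigma w_0-b$, $\hat G=\hat\Sigma w_0-\hat b$ and $w_1=w_0-\hat G$. The function inside the clip in (1) is $\langle w_1,\psi-\hat\mu\rangle$. Convexity of $F$ gives
$$F(w_0)\le F(tb)+2\langle G,w_0-tb\rangle\le F(tb)+\|G\|^2+t^2\|\hat b-b\|^2 .$$
Since $\Sigma\preceq I$,
$$F(w_1)\le F(w_0)-2\langle G,\hat G\rangle+\|\hat G\|^2=F(w_0)-\|G\|^2+\|\hat G-G\|^2 .$$
When these are combined, the terms $\|G\|^2$ cancel. Also $\|\hat G-G\|\le t\|\hat\Sigma-\Sigma\|+\|\hat b-b\|\le Ct\varepsilon$. Therefore $F(w_1)\le F(tb)+Ct^2\varepsilon^2$.

Finally, $\|w_1\|=\|\hat b+t(I-\hat\Sigma)\hat b\|\le2t$, so the intercept $a=\langle w_1,\mu-\hat\mu\rangle$ in (11) has $a^2\le Ct^2\varepsilon^2$. Clipping cannot increase the loss, because the labels are $\pm1$. ∎

The last lemma is a version of the known guarantee for the star algorithm (Audibert, 2007; Liang et al., 2015; Kanade et al., 2022). We include a proof along their lines to cover approximate minimizers.

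**Lemma 11.** *Let $\zeta\in(0,1]$. Let $\mathcal G$ be a fixed class of $[-1,1]$-valued functions that contains a $\zeta$-net of size $K$ in supremum norm. Run steps 2 and 3 of Algorithm 1 with tolerance $\zeta$ on $n'$ pairs. For each fixed $g\in\mathcal G$, with probability at least $1-\delta/2$,*
$$\mathcal L(\hat g)\le\mathcal L(g)+C\zeta+\frac C{n'}\log\frac{2K}{\zeta\delta}.$$

*Proof.* Let $\|\cdot\|_{n'}$ be the empirical $L^2$ norm on the pooled points, and let $E=\hat{\mathcal L}(g)-\hat{\mathcal L}(\hat g)$. For $u\in\{g,\hat g\}$, the midpoint of $g_1$ and $u$ is feasible in step 3. Hence
$$\hat{\mathcal L}(\hat g)-\zeta\le\tfrac12\hat{\mathcal L}(g_1)+\tfrac12\hat{\mathcal L}(u)-\tfrac14\|u-g_1\|_{n'}^2 .$$
As $\hat{\mathcal L}(g_1)\le\hat{\mathcal L}(g)+\zeta$, we obtain $\|g-g_1\|_{n'}^2\le4E+6\zeta$ and $\|\hat g-g_1\|_{n'}^2\le2E+6\zeta$. Consequently,
$$\|\hat g-g\|_{n'}^2\le12E+24\zeta.\tag{12}$$

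Let $u$ be a convex combination of two members of $\mathcal G$. Define $\chi_u(X,Y)$ to be the average, over $(z,\ell)\in\{(X,1),(Y,-1)\}$, of
$$(\ell-u(z))^2-(\ell-g(z))^2+\tfrac1{12}(u(z)-g(z))^2 .$$
Then (12) says that $\hat{\mathbb E}\chi_{\hat g}\le2\zeta$. The displayed expression is at most $\frac{25}6|u(z)-g(z)|$ in absolute value, so $|\chi_u|\le9$ and $\mathbb E\chi_u^2\le18\|u-g\|_{\mathbb M}^2$. For fixed $u$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$\mathcal L(u)-\mathcal L(g)=\mathbb E\chi_u-\frac{\|u-g\|_{\mathbb M}^2}{12}\le\hat{\mathbb E}\chi_u+6\|u-g\|_{\mathbb M}\sqrt{\frac x{n'}}+\frac{18x}{n'}-\frac{\|u-g\|_{\mathbb M}^2}{12}\le\hat{\mathbb E}\chi_u+\frac{126x}{n'} .$$
These convex combinations have a $3\zeta$-net of size at most $2K^2/\zeta$. Take a union bound over the net with $x=\log(8K^2/(\zeta\delta))$. Both $\mathcal L(u)$ and $\chi_u$ are $C$-Lipschitz in $u$ for the supremum norm, so the inequality extends to $u=\hat g$ at a cost of $C\zeta$. ∎

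### A.4 Constructing an optimal deep kernel

**Proof of Proposition 4.** The hypotheses say that $\rho=\|g_\circ\|_{\mathbb M}^2$ lies in $(0,1)$. In particular $0<J_\circ<\infty$. Put $\theta=\rho/32$ and
$$T(z)=\theta^{-2}\big(e^{-\theta^2z^2/2}-1\big)+z^2/2 .$$
On $[-4,4]$ we have $|T|\le32\theta^2$ and $|T'|\le32\theta^2$.

Let $\mathcal B$ be the set of measurable $u$ with $\|u-g_\circ\|_\infty\le\rho/2$. For $u\in\mathcal B$, define
$$a(u)=\langle u,g_\circ\rangle_{\mathbb M}\ge\rho/2,\qquad(\mathcal Tu)(x)=\int T\big(u(x)-u(y)\big)g_\circ(y)\,d\mathbb M(y).$$
Since $\mathbb P-\mathbb Q=2g_\circ\mathbb M$ and $\int g_\circ\,d\mathbb M=0$, the witness of $k_{\theta u}$ is $2\theta^2[a(u)u+\mathcal Tu]$ plus a constant.

Consider the map $u\mapsto g_\circ-\mathcal Tu/a(u)$. It sends $\mathcal B$ into itself, because $64\theta^2/\rho\le\rho/2$. Its Lipschitz constant in supremum norm is at most $128\theta^2/\rho+128\theta^2/\rho^2\le1/4$. By the contraction principle it has a fixed point $u_\circ$.

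Set $\phi_\circ=\theta u_\circ$, padded with zeros if the features are vectors. The witness of $k_{\phi_\circ}$ is $f_\circ=a_\circ g_\circ+\text{const}$, with $a_\circ=2\theta^2a(u_\circ)>0$. Thus $J(k_{\phi_\circ})=J_\circ$ and $\sigma_\circ:=\sigma(k_{\phi_\circ})>0$.

Now let $\phi$ be any feature map, with witness $f$, and put $\kappa=\|\phi-\phi_\circ\|_{\mathbb M}$. The Gaussian kernel is $1$-Lipschitz in each argument, so $\|f-f_\circ\|_{\mathbb M}\le4\kappa$. As $\sqrt v$ is a seminorm bounded by $\sqrt2\|\cdot\|_{\mathbb M}$, we get $|\sigma(k_\phi)-\sigma_\circ|\le8\sqrt2\kappa$. Proposition 2 also gives
$$\frac1{1+2J(k_\phi)^2}\le\frac1{1+2J_\circ^2}+\frac{16\kappa^2}{a_\circ^2},$$
so $\gamma(k_\phi)\le C_0\kappa^2$ by (6).

Take $s_0=\sigma_\circ/2$ and $\kappa_0=\sigma_\circ/(16\sqrt2)$. Every $\omega$ with $\|\phi_\omega-\phi_\circ\|_{\mathbb M}<\kappa_0$ lies in $\bar\Omega_s$. This proves the claim when the infimum is below $\kappa_0$. Otherwise the claim is trivial once we enlarge $C_0$ to at least $\kappa_0^{-2}$. ∎

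### A.5 Lower bounds

We use two further facts.

- **Fano's inequality.** Suppose $K\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log K$ from a common reference law. Then every estimator of the index errs with probability at least $1/2$ under one of them.
- **Packing.** The Euclidean ball of radius $R_\Omega$ in $\mathbb R^D$ contains at least $(R_\Omega/a)^D$ points at mutual distance at least $a$. Consequently, any $K\le(R_\Omega L_k/\theta)^D$ kernels within $\theta$ of each other in supremum norm can be indexed so that (B) and (C) hold.

In both constructions, $U$ is the uniform law on the cube $\{\pm1\}^{K+1}$, with coordinates $x_0,\dots,x_K$. The reference law is obtained by setting $\beta=0$, and we bound the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence.

**Proof of Proposition 1.** Set
$$K=16^D,\quad p=2^{15}s^2\le\tfrac12,\quad q=1-p,\quad\alpha=\sqrt{\gamma p},\quad\beta=\tfrac12\sqrt{D/n}\le\alpha/4 .$$
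Let $\mathcal X$ be the cube together with one point $o$, at which all coordinates are taken to be zero. Let $\mathbf 1_{\rm c}$ be the indicator of the cube, and put $g=\mathbf 1_{\rm c}-\alpha x_0$. For $a=1,\dots,K$, define
$$\mathbb P_a=p\,\delta_o+q(1+\beta x_a)U,\qquad\mathbb Q=\delta_o,\qquad k_a=\frac{g\otimes g+(x_0+x_a)\otimes(x_0+x_a)}{128}.$$
These kernels satisfy (A) and are within $1/16$ of each other, so the packing fact applies. The divergence of the sample from the reference is at most $n\beta^2=D/4\le\frac14\log K$.

The zero kernel has $J=0$. By scale invariance we may therefore assume that $\hat k=\sum_b\pi_bk_b$ for a probability vector $\pi$. Under $(\mathbb P_a,\mathbb Q)$, we have $\Delta(g)=q$ and $\Delta(x_0+x_b)=q\beta\,\mathbf 1\{a=b\}$. The witness of $\hat k$ is thus $\frac q{128}u_y$, where
$$y=\pi_a\beta,\qquad u_y=\mathbf 1_{\rm c}-(\alpha-y)x_0+yx_a .$$
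Conditionally on the cube, $u_y$ has mean $1+y\beta$ and variance $W(y)=(\alpha-y)^2+(1-\beta^2)y^2$. Hence $\Delta(u_y)=q(1+y\beta)$ and $v(u_y)=pq(1+y\beta)^2+qW(y)$. This gives
$$\frac1{4J(\hat k)^2}=\frac{p+\Psi(y)}q,\qquad\Psi(y)=\frac{W(y)}{(1+y\beta)^2}.$$
On $[0,\beta]$ we have $W'(y)\le-2\alpha+4\beta\le-\alpha$. It follows that
$$0\le\Psi(y)\le\alpha^2=\gamma p,\qquad\Psi(y)-\Psi(\beta)\ge\frac{W(y)-W(\beta)}{(1+\beta^2)^2}\ge\frac{\alpha(\beta-y)}2 .$$

Every kernel in the class has $\sigma^2\ge4q^3p/128^2\ge s^2$. Thus $J^*=J(k_a)\ge1/(4\sqrt p)\ge c/s$. The function $g_\circ$ is affine in $\mathbf 1_{\rm c}$, so $1/(4J_\circ^2)=p/q$. Therefore $\gamma^*=1-\sqrt{p/(p+\Psi(\beta))}\le\gamma$.

Apply Fano's inequality to the estimator $\arg\max_b\pi_b$. For some $a$, with probability at least $1/2$ we have $\pi_a\le1/2$. In that case $y\le\beta/2$, and
$$1-\frac{J(\hat k)}{J^*}=1-\sqrt{\frac{p+\Psi(\beta)}{p+\Psi(y)}}\ge\frac{\Psi(y)-\Psi(\beta)}{4p}\ge\frac{\alpha\beta}{16p}=c\sqrt{\frac{\gamma D}{ns^2}}.\qquad∎$$

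**Proof of Theorem 6.** The witness of a kernel depends on the unknown distributions, so a single kernel could be good under many alternatives. We prevent this by keeping $\mathbb P-\mathbb Q$ fixed and varying only $\mathbb P+\mathbb Q$.

*Construction.* Set
$$K=\lceil16e^{h/12}\rceil,\qquad p=s^2,\qquad\beta=\frac1{204}\sqrt{\frac h{ns^2}}\le\frac14 .$$
Let $\mathcal X$ be the cube together with two points $o_+$ and $o_-$. For $a=1,\dots,K$, define
$$\mathbb P_a=(1-p)\delta_{o_+}+p\big(1+\beta x_a+\tfrac{x_0}2\big)U,\qquad\mathbb Q_a=(1-p)\delta_{o_-}+p\big(1+\beta x_a-\tfrac{x_0}2\big)U .$$
The divergence of the sample from the reference is at most $\frac83np\beta^2\le h/48\le\frac14\log K$.

Let $g_a$ be the function $g_\circ$ of this pair. It equals $\pm1$ at $o_\pm$, and on the cube
$$g_a=\frac{x_0}{2(1+\beta x_a)}=\frac{x_0(1-\beta x_a)}{2(1-\beta^2)}.$$
The kernels $k_a=g_a\otimes g_a$ satisfy (A) and are within $4\beta$ of each other.

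To apply the packing fact, put $\nu=n/D\ge s^{-3}$. Since $\log y\le6y^{1/6}$,
$$\frac h{ns^2}\le\nu^{-1/3}\log(eB\nu)\le6\nu^{-1/3}(eB\nu)^{1/6}.$$
So $\beta(eB\nu)^{1/12}\le\sqrt6(eB)^{1/6}/204\le B/68$. Consequently $(B/(4\beta))^D\ge17e^{h/12}\ge K$, as required.

*The best kernel.* Under $(\mathbb P_a,\mathbb Q_a)$, with mixture $\mathbb M_a$, we have
$$\rho:=\|g_a\|^2_{\mathbb M_a}=1-p+\frac p{4(1-\beta^2)},\qquad\frac p2\le1-\rho\le p .$$
Moreover $\Delta(g_a)=2\rho$ and $v(g_a)=2\rho(1-\rho)$, so $\sigma^2(k_a)=32\rho^3(1-\rho)\ge s^2$. Therefore $\gamma^*=0$, and
$$J^*=J_\circ=\sqrt{\frac{\rho}{2(1-\rho)}}\ge\frac1{2s}.$$

*No kernel is good for two indices.* Since $\mathbb P_a-\mathbb Q_a$ does not depend on $a$, any kernel $k$ has the same witness $u$ for every $a$. Let $J_a(k)$ be its criterion under $(\mathbb P_a,\mathbb Q_a)$, and let $\mathbb M_0$ be the reference mixture. Proposition 2 and $\mathbb M_a\ge\frac34\mathbb M_0$ give
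$$E_a(k):=\frac1{1+2J_a(k)^2}-(1-\rho)\ge\tfrac34\operatorname{dist}^2_{L^2(\mathbb M_0)}\big(g_a,\operatorname{span}\{1,u\}\big).$$
In $L^2(\mathbb M_0)$, the $g_a$ are centered, have equal norms and have nonnegative inner products. For $a\ne b$, they satisfy $\|g_a-g_b\|^2\ge p\beta^2/2$. For any unit vector $w$, the largest eigenvalue of the Gram matrix gives
$$\langle g_a,w\rangle^2+\langle g_b,w\rangle^2\le\|g_a\|^2+\langle g_a,g_b\rangle .$$
Take $w$ proportional to the centered version of $u$, or arbitrary if $u$ is constant. Then
$$E_a(k)+E_b(k)\ge\tfrac34\big(\|g_a\|^2-\langle g_a,g_b\rangle\big)=\tfrac38\|g_a-g_b\|^2\ge\tfrac3{16}p\beta^2 .$$
So at most one index has $E_a(k)<p\beta^2/16$.

*Conclusion.* Estimate $a$ by this index for $k=\hat k$, choosing arbitrarily if there is none. By Fano's inequality, for some $a$, with probability at least $1/2$,
$$E_a(\hat k)\ge p\beta^2/16\ge(1-\rho)\beta^2/16 .$$
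Since $1-\rho=1/(1+2(J^*)^2)$, this implies $J_a(\hat k)^2\le(J^*)^2/(1+\beta^2/16)$. Hence
$$J^*-J_a(\hat k)\ge\frac{J^*\beta^2}{64}\ge\frac{c\,h}{ns^3}.\qquad∎$$
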